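# Learning the Pauli Transfer Matrix of Unitary and Low-Rank Channels Without Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caro showed that the Pauli transfer matrix of an $n$-qubit channel can be learned to fixed accuracy from $O(n)$ queries with a quantum memory, whereas $\Omega(4^n)$ queries are needed without one. The hard instances have almost maximal Kraus rank. We determine how far this separation extends towards noiseless dynamics.

For channels of Kraus rank at most $r$ and any fixed accuracy $\varepsilon\le1/3$, the query complexity without quantum memory is $\min\{r2^n,4^n\}$, up to factors polynomial in $n$. In particular, unitary channels require $\Omega(2^n/n^3)$ queries, and the full $\Omega(4^n)$ bound already holds at rank $n^32^n$. The lower bounds allow arbitrary auxiliary systems and adaptively chosen inputs and measurements. Their main ingredient is a comparison theorem: for such learners, a Haar-random isometry can be replaced by a matrix of independent Gaussians, with a simple correction for normalization, for a number of queries almost linear in the output dimension.

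## 1 Introduction

The Pauli transfer matrix (PTM) of an $n$-qubit channel $\mathcal N$ has entries
$$(R_{\mathcal N})_{A,B}=2^{-n}\operatorname{tr}[\sigma_A\mathcal N(\sigma_B)],\qquad A,B\in\{0,1,2,3\}^n .$$
Caro [Car24] proved that a learner with quantum memory can estimate all entries to accuracy $\varepsilon$ from $O(n/\varepsilon^4)$ queries. A learner that measures after every query needs $\Omega(4^n/\varepsilon^2)$.

The channels behind this lower bound erase almost all of their input. Their Choi states are proportional to $\mathbb 1\pm3\varepsilon P$ for a Pauli string $P$, so their Kraus rank is at least $4^n/2$. Quantum circuits and Hamiltonian evolutions, in contrast, have Kraus rank one.

The restriction is built into the proof, which compares the hard instances with the completely depolarizing channel. Every unitary can be told apart from that channel with $O(2^{n/2})$ queries and no quantum memory, by estimating the purity of an output state [CCHL22]. The same comparison therefore cannot take a lower bound for unitaries past $2^{n/2}$. This raises two questions:

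> ***(1)*** *How large is the advantage of a quantum memory in learning the PTM of a unitary?*
>
> ***(2)*** *How large must the Kraus rank be for the $4^n$ lower bound to hold?*

### 1.1 Overview of the Results

*Learning the PTM to accuracy $\varepsilon$* means estimating all entries simultaneously to additive error $\varepsilon$, with probability at least $2/3$. A learner *without quantum memory* uses the channel once per experiment and keeps only classical data between experiments. It may use arbitrary auxiliary systems and choose inputs and measurements adaptively. Our main result is a lower bound in this model.

**Theorem 1.1 (Lower bound at every Kraus rank).** *Let $1\le r\le4^n$. Any learner without quantum memory that learns the PTM of every $n$-qubit channel of Kraus rank at most $r$ to accuracy $1/3$ makes*
$$\Omega\big(\min\{r2^n/n^4,\ 4^n\}\big)$$
*queries. If $r=1$ or $r\ge n$, then $n^4$ can be replaced by $n^3$.*

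The proof rests on a statement that does not involve Pauli operators. One can formally query an arbitrary matrix $G$ as if it were an isometry. The Born weights of the outcomes then sum to some $x\ge0$. In the *damped experiment*, each weight is multiplied by $e^{1-x}$, and the experiment aborts with the remaining probability $1-xe^{1-x}$.

**Theorem 1.2 (Haar isometries versus Gaussian matrices).** *There is a constant $c>0$ with the following property. Let $\nu\ge\max\{k,2\}$, let $V:\mathbb C^k\to\mathbb C^\nu$ be a Haar-random isometry, and let $G\in\mathbb C^{\nu\times k}$ have independent centered complex Gaussian entries of variance $1/\nu$. For every learner without quantum memory making $T\le c\nu/\log^3\nu$ queries, the transcripts of the experiment with $V$ and the damped experiment with $G$ have total variation distance*
$$O\big(\sqrt{T/\nu}+T\log\nu/\nu\big).$$
*The same holds when $V$ and $G$ are each replaced by a direct sum of two independent copies.*

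To show that Theorem 1.1 cannot be improved by more than a polynomial in $n$, we also prove an upper bound.

**Proposition 1.3 (Tightness).** *The PTM of a channel of Kraus rank at most $r$ can be learned to accuracy $\varepsilon\in(0,1)$ from adaptive single-copy measurements on*
$$O\left(\min\left\{\frac{nr2^n}{\varepsilon^2}+\frac{n^4r^2}{\varepsilon^4},\ \frac{n4^n}{\varepsilon^2}\right\}\right)$$
*copies of its Choi state.*

At fixed accuracy $\varepsilon\le1/3$, these results answer both questions up to polynomial factors. For unitaries, the complexity is between $\Omega(2^n/n^3)$ and $O(n2^n)$, against $O(n)$ with quantum memory. It grows linearly with the rank and saturates near $r=2^n$, the square root of the maximal rank. At every rank, choosing the inputs saves at most a factor $\operatorname{poly}(n)$ over Choi access.

### 1.2 Techniques and Proof Overview

**A planted symmetry.** We compare a Haar-random Stinespring isometry with one that intertwines a random input Pauli and a random output Pauli. The first channel has only small nontrivial PTM entries, while the second has an entry $\pm1$. Both have low rank, so estimating purities does not separate them.

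**From Haar to Gaussian.** We bound the relative entropy in Theorem 1.2 through a matrix-valued martingale, applied to the learner's next input. This martingale can be large in some directions. We must show that an adaptive learner cannot find them. Integration by parts on the space of isometries bounds the worst adaptively chosen direction by a small multiple of itself plus controlled terms.

**Hiding the symmetry.** In the Gaussian model, the symmetry is a change of covariance. For $r=1$, the likelihood of a transcript depends on only $T$ linear functionals of $G$. A random Pauli barely changes their covariance when $T\ll2^n$. For large $r$, we interpolate between the two covariances and control the derivative of the likelihood by martingale estimates.

### 1.3 Related Work

**Transfer matrix learning.** The closest result is the lower bound of [Car24]. We use the learning trees of [CCHL22] and the Pauli averaging common to both papers. Subramanian, Kwon and Jiang [SKJ26] extend Caro's bound to qudits, bosonic modes and several parallel queries. Chiew, Angrisani and Holmes [CAH26] transfer it to out-of-time-order correlators, and ask which of their separations persist for unitary dynamics.

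**Unitary and low-rank channels.** He et al. [HLS+26] study PTM learning of unitaries with quantum memory. Their $\tilde\Omega(2^n/\varepsilon)$ bound requires $\varepsilon=O(2^{-n})$. Chen and Oufkir [CO26] show that full tomography at Kraus rank $r$ without quantum memory costs $\tilde\Theta(r^24^n/\varepsilon^2)$. Neither result gives a lower bound for PTM learning at fixed accuracy.

**Approximating Haar-random matrices.** Chatterjee and Meckes [CM08] use Stein's method to show that $o(\nu)$ fixed linear statistics of a Haar unitary are nearly Gaussian. Our integration by parts is in that spirit, but our statistics are selected adaptively and sampled by Born's rule. The path-recording method [MH25] covers learners with quantum memory, up to about $\sqrt\nu$ queries. Martingale analyses of adaptive single-copy measurements appear in [CHLL22].

**Ingredients of the upper bound.** Proposition 1.3 combines collision estimates for overlaps [ALL22], multilevel Monte Carlo [Gil08], and Bell measurements against a known "mimicking" state [KGKB25, CGY24].

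### 1.4 Summary and Directions for Future Work

The exponential advantage of a quantum memory in PTM learning survives for unitaries, with half the exponent. Three questions remain open here.

- What is the exact dependence on $\varepsilon$? Our lower bound does not grow as $\varepsilon\to0$.
- Can the factors polynomial in $n$ be removed?
- What changes if the learner may also query the inverse of a unitary?

### 1.5 Structure of the Paper

Section 2 fixes notation. Section 3 proves Proposition 1.3. Section 4 derives Theorem 1.1 from Theorem 1.2 and two lemmas about Gaussian matrices. These three ingredients are proved in Appendix A.

## 2 Preliminaries

### 2.1 Notation and Standard Facts

Put $d=2^n$ and $m=rd$. We write $\langle X,Y\rangle=\operatorname{tr}[X^\dagger Y]$, $\|\cdot\|_2$ for the associated norm, and $\|\cdot\|$ for the operator or Euclidean norm. The symbol $\lesssim$ hides universal constants, also in the semidefinite order. We stack Kraus operators $V_1,\dots,V_r$ into an isometry $V\in\mathbb C^{m\times d}$.

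If $f$ is a real function of independent Haar isometries into $\mathbb C^\nu$ and is $L$-Lipschitz for $\|\cdot\|_2$, then [MM13, Corollary 17] gives a universal $c_0>0$ with
$$\Pr[|f-\mathbb Ef|\ge s]\le2e^{-c_0\nu s^2/L^2}.\tag{1}$$

For uniformly random $A,B\ne0^n$ and a uniformly random sign, define the self-adjoint involution
$$\mathcal P(X)=\pm\sigma_AX\sigma_B .$$
It acts on $\mathbb C^{m\times d}$ through each of the $r$ components. Completeness of the Pauli basis gives, for $d\times d$ matrices $X,Y$ and $\Lambda\succeq0$,
$$\mathbb E|\langle X,\mathcal PY\rangle|^2\le\frac{2\|X\|_2^2\|Y\|_2^2}{d^2},\qquad \mathbb E[\sigma_B\Lambda\sigma_B]\preceq\frac{2\operatorname{tr}\Lambda}{d}\mathbb 1.\tag{2}$$

### 2.2 Learning Without Quantum Memory

As in [CCHL22, Car24], for distinguishing tasks it suffices to consider deterministic learners with pure inputs and finite rank-one POVMs. Suppose a query has input $|\phi\rangle$, with marginal $\rho$ on the channel input, and POVM $\{|\psi_y\rangle\langle\psi_y|\}$. Define matrices $\Phi_y$ by
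$$\langle\Phi_y,K\rangle=\langle\psi_y|(\mathbb 1\otimes K)|\phi\rangle .$$
Completeness of the POVM gives the first identity below, and polarization gives the others:
$$\begin{aligned}&\sum_y|\langle\Phi_y,K\rangle|^2=\operatorname{tr}[\rho K^\dagger K],&&\sum_y\Phi_y\langle\Phi_y,K\rangle=K\rho,\\&\sum_y\Phi_y^\dagger X\Phi_y=\operatorname{tr}[X]\rho,&&\sum_y\Phi_y\Phi_y^\dagger=\operatorname{tr}[\rho]\mathbb 1.\end{aligned}\tag{3}$$
We discard outcomes with $\Phi_y=0$.

A transcript $\ell$ determines the input marginals $\rho_t$ and the matrices $\Phi_t$ of the observed outcomes. The state $\rho_t$ depends only on the first $t-1$ outcomes. Set
$$\Lambda_t=\sum_{s\le t}\rho_s,\qquad w_t(K)=(\langle\Phi_t,K_j\rangle)_{j=1}^r,\qquad x_t(K)=\operatorname{tr}[\rho_tK^\dagger K].$$
For a random isometry $V$ and a random matrix $G$, the probabilities of $\ell$ in the ordinary and damped experiments are
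$$p(\ell)=\mathbb E\prod_{t=1}^T\|w_t(V)\|^2,\qquad q(\ell)=\mathbb E\prod_{t=1}^T\|w_t(G)\|^2e^{1-x_t(G)}.\tag{4}$$
Note that $\sum_\ell q(\ell)\le1$.

## 3 Pauli Transfer Matrix Learning at Low Kraus Rank From Choi Access

The Choi state $\varrho$ has dimension $D=4^n$ and rank at most $r$. Up to known signs, the PTM entries are its Pauli expectations $u_P=\operatorname{tr}[\varrho P]$, which satisfy $\sum_Pu_P^2\le D$. Let $\chi(P,Q)=1$ if $P,Q$ commute and $-1$ otherwise. Then
$$s_P(\varrho):=\operatorname{tr}[P\varrho P\varrho]=\frac1D\sum_Q\chi(P,Q)u_Q^2\ \ge\ \frac{u_P^2}{r}.\tag{5}$$
The inequality is Cauchy–Schwarz for the at most $r$ nonzero eigenvalues of $\varrho^{1/2}P\varrho^{1/2}$.

Choose a uniformly random maximal commuting set $\mathcal S$ of non-identity Paulis, and measure $k$ copies of $\varrho$ in its eigenbasis. Each $Q\in\mathcal S$ yields a string $X^Q$ of $k$ independent signs with mean $u_Q$.

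**Lemma 3.1.** *For arbitrary functions $\varphi_Q:\{\pm1\}^k\to\mathbb R$,*
$$\operatorname{Var}\sum_{Q\in\mathcal S}\varphi_Q(X^Q)\lesssim\frac1D\sum_{Q\ne\mathbb 1}\mathbb E\varphi_Q^2,$$
*where $\mathbb E\varphi_Q^2$ refers to independent signs with mean $u_Q$.*

*Proof.* A given $Q$ lies in $\mathcal S$ with probability $a_1=1/(D+1)$. Two distinct commuting Paulis both do so with probability $a_2=2/((D+1)(D+2))$. We split the sum into three parts.

At most $4D$ Paulis have $|u_Q|>1/2$. Their contribution has second moment at most $(a_1+4Da_2)\sum\mathbb E\varphi_Q^2$, by Cauchy–Schwarz.

For the other Paulis, use the orthonormal expansion
$$\varphi_Q=\sum_{I\subseteq[k]}c_{Q,I}\prod_{i\in I}\frac{X_i^Q-u_Q}{\sqrt{1-u_Q^2}}.$$
The covariance matrix of the indicators of $Q\in\mathcal S$ has diagonal entries $O(1/D)$ and off-diagonal entries $a_2\chi(Q,Q')/2+O(D^{-3})$. Since $\chi$ is a Hadamard matrix of order $D^2$, this covariance matrix has norm $O(1/D)$. This handles $I=\emptyset$.

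Terms with different $I$ are orthogonal. For $I\neq\emptyset$, it therefore suffices to bound by $O(D)$ the top eigenvalue of each entrywise power $K^{\circ j}$, $j\ge1$, where
$$K_{QQ'}=\mathbf 1\{\chi(Q,Q')=1\}\frac{\operatorname{tr}[\varrho QQ']-u_Qu_{Q'}}{\sqrt{(1-u_Q^2)(1-u_{Q'}^2)}} .$$
These entries have modulus at most $1$, and $\sum_{Q'}K_{QQ'}^2\lesssim D$. Row sums thus settle $j\ge2$. For $j=1$, the denominator is a bounded diagonal rescaling. The first term of the numerator has quadratic form $\operatorname{tr}[\varrho(\sum c_QQ)^2]\le D\sum c_Q^2$, and the second has Frobenius norm at most $D$. ∎

*Proof of Proposition 1.3.* Measuring each copy in a fresh random stabilizer basis gives the bound $O(nD/\varepsilon^2)$. We may therefore assume $\varepsilon^2\ge r^2/D$. Put $\eta=\varepsilon^2/(5r)$.

*Step 1: estimating every $s_P$ to accuracy $\eta$.* For $k$ signs with mean $u$ and empirical mean $\hat u$, let
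$$\psi_k=\Big(|\hat u|-\sqrt{10\log D/k}\Big)_+^2 .$$
Then $\psi_1=0$, and Hoeffding's inequality gives $\mathbb E(\psi_k-u^2)^2\lesssim nu^2/k+D^{-5}$.

Let $k_*$ be a power of two of order $\sqrt D/\eta+n/\eta^2$, with a large implied constant. Note that $k_*\lesssim nD^2$. At level $k=2,4,\dots,k_*$, use $\varphi=\psi_k-\psi_{k/2}$, computing the second term from half of the signs. At one final level, use $k_*$ signs and let $\varphi$ be the product of the empirical means of the two halves, minus $\psi_{k_*}$. The expectations of these functions sum to $u^2$.

At each level, use fresh data to compute
$$\frac{D+1}D\sum_{Q\in\mathcal S}\chi(P,Q)\varphi(X^Q).$$
By (5), the sum over the levels has mean $s_P-1/D$. By Lemma 3.1, level $k$ has variance $O(n/k)$, and the final level has variance $O(n/k_*+D/k_*^2)$.

Average level $k$ over $\lceil Cn^2/(k\eta^2)\rceil$ independent runs, for a large constant $C$. There are $O(n)$ levels, so the total variance is at most $\eta^2/4$, at a cost of $O(\sqrt D/\eta+n^3/\eta^2)$ copies. The same data serve every $P$. Medians of $O(n)$ repetitions give estimates $\hat s_P$ that are all $\eta$-accurate with probability at least $0.9$.

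*Step 2: estimating $u_P$.* If $\hat s_P<4\eta$, then $|u_P|\le\varepsilon$ by (5), and we output $0$. For the remaining Paulis, find by classical search a state $\varrho'=\sum_i\lambda_i|e_i\rangle\langle e_i|$ with $|s_P(\varrho')-\hat s_P|\le\eta$ for all $P$. One exists, namely $\varrho$.

Prepare a random known state $\psi$ as follows. With probability $1/2$, take $e_i$ with $i$ drawn from $(\lambda_i)$. Otherwise take $\sum_i\sqrt{\lambda_i}z_ie_i$ with independent uniform phases $z_i$. Every remaining $P$ satisfies
$$a_P:=\mathbb E\langle\psi|P|\psi\rangle^2\ge\tfrac12\sum_{i,j}\lambda_i\lambda_j|\langle e_i|P|e_j\rangle|^2=\tfrac12s_P(\varrho')\ge\eta .$$
A Bell measurement on $\varrho\otimes\psi$ uses one copy of $\varrho$ and returns an eigenvalue $b_P$ of every $P\otimes P$. The variable $b_P\langle\psi|P|\psi\rangle/a_P$ has mean $u_P$ and second moment at most $1/\eta$. Median of means finishes with $O(nr/\varepsilon^4)$ further copies. ∎

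## 4 Query Complexity Lower Bounds Without Quantum Memory From Sequential Channel Access

In the *null ensemble*, $V\in\mathbb C^{m\times d}$ is a Haar isometry. In the *planted ensemble*, we draw $\mathcal P$ and then a Haar isometry subject to $\mathcal P(V)=V$. Explicitly, $V$ is a direct sum of two independent Haar isometries $\mathbb C^{d/2}\to\mathbb C^{m/2}$. They map the eigenspaces of $\sigma_B$ to the corresponding eigenspaces of $\pm\sigma_A\otimes\mathbb 1_r$.

The Gaussian counterparts of these ensembles have covariance operators $\mathbb 1/m$ and $(\mathbb 1+\mathcal P)/m$. Write $p_0,p_{\mathcal P}$ and $q_0,q_{\mathcal P}$ for the probabilities in (4). The next two lemmas hold for every learner without quantum memory.

**Lemma 4.1 (Rank one).** *If $r=1$ and $T\le d$, then every transcript satisfies*
$$\mathbb E_{\mathcal P}\,q_{\mathcal P}(\ell)\ge\big(1-O(T^2/d^2)\big)q_0(\ell).$$

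**Lemma 4.2 (Higher rank).** *If $2\le n\le r\le d^2$ and $T\le m$, then*
$$\sum_\ell\big(q_0(\ell)-\mathbb E_{\mathcal P}\,q_{\mathcal P}(\ell)\big)_+\le0.03+O\big(\sqrt{nT/m}+\sqrt T/d\big).$$

*Proof of Theorem 1.1.* We may assume that $n$ is large. First let $r=1$ or $r\ge n$. The PTM entries are $d^{-1}\operatorname{tr}[(\sigma_A\otimes\mathbb 1_r)V\sigma_BV^\dagger]$.

In the planted ensemble, an entry with $A,B\ne0^n$ equals $\pm1$. In the null ensemble, each entry other than $(0^n,0^n)$ has mean zero and is $2/\sqrt d$-Lipschitz in $V$. By (1) and a union bound, all these entries have modulus at most $1/4$ with probability $1-o(1)$.

Checking whether some nontrivial estimate has modulus at least $2/3$ therefore distinguishes the ensembles. A successful learner must satisfy
$$\tfrac13-o(1)\le\sum_\ell(p_0-\mathbb E_{\mathcal P}p_{\mathcal P})_+\le\|p_0-q_0\|_1+\sum_\ell(q_0-\mathbb E_{\mathcal P}q_{\mathcal P})_++\mathbb E_{\mathcal P}\|q_{\mathcal P}-p_{\mathcal P}\|_1 .$$

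Suppose $T\le c'\min\{m/n^3,d^2\}$ for a small constant $c'$. Apply Theorem 1.2, with $\nu=m$ or $m/2$, to the learner that additionally measures the register $\mathbb C^r$ in its standard basis and ignores the result. Since $\log m\le3n$, the first and third terms are $o(1)$. The middle term is at most $0.1$ by Lemma 4.1 or 4.2. This is a contradiction.

For $1<r<n$, the class contains all unitaries, and $d/n^3\ge rd/n^4$. ∎

## A Additional Proofs

### A.1 Proof of Theorem 1.2

The learner measures the entire output, so $w_t=\langle\Phi_t,V\rangle$ is a scalar. With two blocks, replace every $\Phi_y$ and $\rho_t$ by its block-diagonal part. This leaves (4) unchanged, and (3) holds in each block. All input and output matrices below are block diagonal.

Put $\lambda=\log\nu$ and $\kappa=\nu^{-10}$. By choosing $c$ small, we may assume that $\nu$ is large and $T/\nu$ is small.

**Martingales.** Almost surely all $w_t$ are nonzero. Define
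$$\xi_t=\Phi_t/\overline{w_t},\qquad Z_t=\xi_t-V\rho_t,\qquad\gamma_t=Z_t^\dagger V,\qquad\Gamma_t=\sum_{s\le t}\gamma_s .$$
Let $\mathbb E_t$ condition on $V$ and the first $t-1$ outcomes. For $X$ determined by this information, (3) gives
$$\mathbb E_tZ_t=0,\qquad\mathbb E_t\|Z_t^\dagger X\|_2^2\le\|X\|_2^2,\qquad\mathbb E_t\|Z_tX\|_2^2\le\nu\|\rho_t^{1/2}X\|_2^2 .\tag{6}$$
Both inequalities also hold for $\xi_t$, and $\mathbb E_t\xi_t^\dagger\xi_t=\nu\rho_t$.

Let $z_s=\sqrt\nu\,w_s/\|\Phi_s\|_2$, so that $\|\xi_s\|_2^2=\nu/|z_s|^2$. Write $\mathbb E^{(s)}$ for the experiment in which the $s$-th outcome is instead drawn with probabilities $\|\Phi_y\|_2^2/\nu$. Then
$$\mathbb E\big[\|\xi_s\|_2^2\,Y\big]=\nu\,\mathbb E^{(s)}Y\quad\text{for }Y\ge0,\tag{7}$$
and (6) remains valid under $\mathbb E^{(s)}$ for $t\ne s$.

**Integration by parts.** Let $\partial,\bar\partial$ be the Wirtinger derivatives in the entries of $V$. In each summand below, all indices belong to one block. By left invariance of Haar measure, the operator $\sum_j(V_{aj}\partial_{bj}-\bar V_{bj}\bar\partial_{aj})$ maps smooth functions to functions of mean zero. Apply it to $\bar V_{ai}h_{bi}$, for a matrix-valued function $h$, and sum over $a,b,i$. This gives $\nu\mathbb E_V\langle V,h\rangle=\mathbb E_V\operatorname{div}h$, where
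$$\operatorname{div}h=\sum\partial_{ai}h_{ai}-\sum\bar V_{aj}\bar V_{bi}\bar\partial_{bj}h_{ai}.$$
For a fixed transcript and $F_I=\prod_{t\in I}|w_t|^2$, the product rule then yields
$$\nu\,\mathbb E_V[F_I\langle V,h\rangle]=\mathbb E_V\big[F_I(\operatorname{div}h+\langle\Theta_I,h\rangle)\big],\qquad\Theta_I=\sum_{t\in I}(Z_t-VZ_t^\dagger V),\tag{8}$$
whenever $F_Ih$ is smooth. We always sum (8) over transcripts, and $h$ may depend on the transcript.

The first lemma says that the learner rarely makes an amplitude unusually small.

**Lemma A.1.** *For every $s\le T$, $\ \mathbb E^{(s)}(|z_s|^2+\kappa)^{-1}\lesssim\lambda^2$.*

*Proof.* Write $z=z_s$, $\hat\Phi=\Phi_s/\|\Phi_s\|_2$, $\delta=1/\lambda$, $\eta=|z|^2+\kappa$ and $g(z)=z\eta^{\delta-1}$. Since $|z|^2\le2\nu^2$, the number $\eta^\delta$ lies between two positive constants. Also
$$\partial g\ge\delta\eta^{\delta-1},\qquad|\bar\partial g|\le\eta^{\delta-1},\qquad|g|^2\lesssim\eta^{\delta-1}.$$
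Use (8) with $I=\{1,\dots,s-1\}$ and $h=\hat\Phi g(z)/\sqrt\nu$, weighting the last outcome by $\|\Phi_s\|_2^2/\nu$. With $\zeta=\operatorname{tr}[(\hat\Phi^\dagger V)^2]$, we obtain
$$\mathbb E^{(s)}[\bar zg]=\mathbb E^{(s)}\big[\partial g-\bar\zeta\,\bar\partial g+g\langle\Theta_I,\hat\Phi\rangle/\sqrt\nu\big].\tag{9}$$
By (3) and (6),
$$\mathbb E^{(s)}|\langle\Theta_I,\hat\Phi\rangle|^2/\nu\le\nu^{-2}\mathbb E\|\Theta_I\|_2^2\le4T/\nu\le1 .$$

For fixed $\hat\Phi$, the function $\zeta$ has mean zero, is $2$-Lipschitz, and satisfies $|\zeta|\le1$. Suppose all outcomes were drawn with probabilities $\|\Phi_y\|_2^2/\nu$. They would then be independent of $V$, and (1) would give $\Pr[|\zeta|>\delta/2]\le4e^{-\Omega(\nu/\lambda^2)}$.

Relative to that law, our experiment has density $\prod_{t<s}|z_t|^2\le(2\nu^2)^T$. Since $T\le c\nu/\lambda^3$, it follows that $\Pr^{(s)}[|\zeta|>\delta/2]\le\kappa$.

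Set $M_0=\mathbb E^{(s)}\eta^{\delta-1}$. Taking real parts in (9) and using $\eta^{\delta-1}\le1/\kappa$ on the exceptional event gives $\delta M_0\lesssim1+\sqrt{M_0}$. Hence $M_0\lesssim\lambda^2$. ∎

The second lemma controls the adaptive choice of inputs.

**Lemma A.2.** *If $t\le T$ and the unit vector $v$ is a function of the first $t$ outcomes, then*
$$\mathbb E\sum_{s\le t}\|\xi_s^\dagger Vv\|^2\lesssim T,\qquad\mathbb E\|\Gamma_tv\|^2\lesssim T\lambda^2 .$$

*Proof.* Let $\alpha$ and $\beta$ be the suprema of the two left sides over $t$ and $v$. Both are at most $\nu T$. It suffices to consider vectors $v$ lying in a single block. By spectral decomposition, $\alpha$ and $\beta$ also bound the same expressions with $v$ replaced by $\rho_{t+1}^{1/2}$ and the norm by $\|\cdot\|_2$. Time indices in the following sums are at most $t$.

*Bounding $\alpha$.* Apply (8) with $I_s=[t]\setminus\{s\}$ and $h=\Phi_s\Phi_s^\dagger Vvv^\dagger$. Here $\operatorname{div}h\le\|\Phi_s\|_2^2$, so
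$$\nu\,\mathbb E\|\xi_s^\dagger Vv\|^2\le\nu+\mathbb E\big[\|\xi_s^\dagger\Theta_{I_s}\|_2\,\|\xi_s^\dagger Vv\|\big].$$
In $\xi_s^\dagger\Theta_{I_s}$, the terms with index below $s$ together have second moment at most $4\nu T$, by (6). Each term with index $s'>s$ is a martingale difference, with second moment at most
$$2\nu+2\nu\,\mathbb E\|\xi_s^\dagger V\rho_{s'}^{1/2}\|_2^2 .$$
Summing over $s$ and applying Cauchy–Schwarz gives
$$\nu\alpha\lesssim\nu T+\sqrt{\alpha(\nu T^2+\nu T\alpha)} .$$
As $T/\nu$ is small, $\alpha\lesssim T$.

*An identity for $\beta$.* Write $\xi=\sum_s\xi_s$, $\Lambda=\Lambda_t$, $S=\xi-V\Lambda$ and $\Gamma=\Gamma_t=\xi^\dagger V-\Lambda$. Apply (8) with $I=[t]$ and $h=S\Gamma vv^\dagger$. This is allowed because $F_Ih$ is a polynomial in $V$ and $\bar V$. We have
$$\langle V,h\rangle=\|\Gamma v\|^2,\qquad\langle\Theta_I,h\rangle=v^\dagger\big(S^\dagger S-(\Gamma^\dagger)^2\big)\Gamma v .$$
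The matrix $\xi_s$ is antiholomorphic, with $\bar\partial_{bj}\xi_s=-(\xi_s)_{bj}\xi_s$. Differentiating the two occurrences of $V$, then $\xi^\dagger$, then $\xi$, gives
$$\operatorname{div}h=-\nu v^\dagger\Lambda\Gamma v+\operatorname{tr}_v[S\xi^\dagger]-\sum_sv^\dagger\xi_s^\dagger S\xi_s^\dagger Vv+\sum_sv^\dagger(V^\dagger\xi_s)^2\Gamma v,$$
where $\operatorname{tr}_v$ is the trace over the block of $v$. Next,
$$S^\dagger S-(\Gamma^\dagger)^2+\sum_s(V^\dagger\xi_s)^2=\sum_s\xi_s^\dagger\xi_s+M,$$
with
$$M=\sum_{s\ne s'}\big(Z_s^\dagger Z_{s'}-\gamma_s^\dagger\gamma_{s'}^\dagger\big)+\sum_s(\gamma_s^\dagger-\gamma_s)\rho_s .$$
The terms cubic in a single $\xi_s$ cancel pointwise, leaving
$$\begin{aligned}\nu\,\mathbb E\|\Gamma v\|^2={}&\mathbb E\,v^\dagger M\Gamma v+\mathbb E\operatorname{tr}_v[S\xi^\dagger]-\sum_s\mathbb E\,v^\dagger\xi_s^\dagger(S-\xi_s)\xi_s^\dagger Vv\\&+\mathbb E\,v^\dagger\Big[\sum_s\xi_s^\dagger\xi_s(\Gamma-\xi_s^\dagger V)-\nu\Lambda\Gamma\Big]v .\end{aligned}\tag{10}$$

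*The first three terms of (10).* Grouped by largest index, $M$ is a martingale. By (6), the part $\gamma_s^\dagger\Gamma_{s-1}^\dagger$ of its $s$-th increment has second moment at most $\nu\beta$. Every other part has second moment $O(\nu T)$. The first term is therefore $O\big(\sqrt{\beta(\nu T^2+\nu T\beta)}\big)$.

The second term is $O(\nu T)$, since $\mathbb E\|S\|_2^2\le\nu T$ and $\|V\Lambda\|_2\le T$.

Splitting the indices at $s$, as for $\alpha$, gives $\mathbb E\|\xi_s^\dagger(S-\xi_s)\|_2^2\lesssim\nu T$. So the third term is $O(\sqrt{\nu T^2\alpha})=O(\nu T)$.

*The last term of (10).* Let $\iota_s$ be the indicator of $|z_s|^2\ge\kappa$. Lemma A.1 and (7) give
$$\mathbb E^{(s)}[1-\iota_s]\lesssim\kappa\lambda^2,\qquad\mathbb E\big[\iota_s\|\xi_s\|_2^4\big]\lesssim\nu^2\lambda^2 .$$
Since $\Gamma-\xi_s^\dagger V=(S-\xi_s)^\dagger V$, the summands with $\iota_s=0$ contribute at most
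$$\nu\sum_s\mathbb E^{(s)}\big[(1-\iota_s)\|S-\xi_s\|_2\big]\lesssim\nu T\sqrt{\kappa\lambda^2\cdot\nu T}\lesssim1 .$$
What remains is
$$\mathbb E\,v^\dagger M'\Gamma v-\sum_s\mathbb E\,\iota_sv^\dagger\xi_s^\dagger\xi_s\xi_s^\dagger Vv,\qquad M'=\sum_s(\iota_s\xi_s^\dagger\xi_s-\nu\rho_s).$$
The matrix $M'$ is a martingale of second moment $O(T\nu^2\lambda^2)$, minus $\sum_s\mathbb E_s[(1-\iota_s)\xi_s^\dagger\xi_s]$. Each matrix in this last sum is positive, has trace at most $\nu$, and has expected trace $O(\nu\kappa\lambda^2)$. That sum thus has second moment $O(1)$. By Cauchy–Schwarz, the displayed expression is $O\big(\nu\lambda\sqrt T(\sqrt\beta+\sqrt\alpha)\big)$.

Taking the supremum in (10), we conclude that
$$\nu\beta\lesssim\beta\sqrt{\nu T}+\nu\lambda\sqrt{T\beta}+\nu\lambda T .$$
The first term is absorbed on the left, and $\beta\lesssim T\lambda^2$ follows. ∎

*Proof of Theorem 1.2.* We write $p$ and $q$ as values of one positive functional and apply Jensen's inequality.

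*Step 1: the functional.* Let $\mathcal A_t$ be the unital $*$-algebra spanned by $g^{\otimes t}$, for block-diagonal operators $g$ on the input space. It contains $N_X=\sum_{s\le t}X^{(s)}$, where $X^{(s)}$ acts on the $s$-th factor.

Equip the homogeneous holomorphic polynomials of degree $t$ in $V$ with the Haar inner product. The map $\pi(g)f(V)=f(Vg)$ is multiplicative, homogeneous of degree $t$ in $g$, and unitary for unitary $g$. It therefore induces a $*$-representation of $\mathcal A_t$.

For a transcript $\ell$ of length $t$, put $f_\ell=\prod_{s\le t}w_s$. Then
$$\omega_\ell(g^{\otimes t})=\mathbb E_V\big[\overline{f_\ell(V)}f_\ell(Vg)\big]$$
defines a positive functional on $\mathcal A_t$ with $\omega_\ell(\mathbb 1)=p(\ell)$. For $\ell$ of length $t-1$, (3) gives
$$\sum_y\omega_{\ell y}=\omega_\ell\otimes\operatorname{tr}[\rho_t\,\cdot\,]\quad\text{on }\mathcal A_t\subseteq\mathcal A_{t-1}\otimes\mathcal A_1 .\tag{11}$$

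Define elements of $\mathcal A_{t-1}\otimes\mathcal A_1$ by
$$J_t=\sum_{i,j}N_{|i\rangle\langle j|}\otimes|j\rangle\langle i|,\qquad Y_t=J_t-\mathbb 1\otimes\Lambda_{t-1},$$
with $i,j$ in the same block. Thus $J_t$ is a sum of $t-1$ swaps restricted to equal blocks, and $\|J_t\|<T$. Differentiating $f_\ell(Vg)$ at $g=\mathbb 1$ shows that $Y_t$ acts in our representation as
$$Y_t(f_\ell\otimes v)=f_\ell\,\Gamma_{t-1}v .\tag{12}$$

*Step 2: the Gaussian probability.* We may write $G=VW^{1/2}$, with $W=G^\dagger G$ independent of $V$. Wick's formula and the Jucys identity [Juc74],
$$\sum_{\pi\in S_t}\nu^{\operatorname{cyc}(\pi)}\pi=\prod_{s\le t}\Big(\nu+\sum_{s'<s}(s'\,s)\Big),$$
applied in each block, give
$$c_t:=\mathbb EW^{\otimes t}=\prod_{s\le t}(\mathbb 1+J_s/\nu).$$
These factors commute and are positive definite, and $c_t$ is central in $\mathcal A_t$.

The weight $e^{-\operatorname{tr}[\Lambda_TG^\dagger G]}$ replaces $G$ by $G(\mathbb 1+\Lambda_T/\nu)^{-1/2}$ and contributes the factor $\det(\mathbb 1+\Lambda_T/\nu)^{-\nu}$. Hence $q(\ell)=\omega_\ell(e^{-H_T})$, where
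$$H_t=-t+\nu\operatorname{tr}L_t+N_{L_t}-\log c_t,\qquad L_t=\log(\mathbb 1+\Lambda_t/\nu).$$
Let $h_t=\sum_\ell\omega_\ell(H_t)$, summed over transcripts of length $t$. Jensen's inequality gives
$$\sum_\ell p(\ell)\log\frac{p(\ell)}{q(\ell)}\le h_T .$$

*Step 3: the increments.* Let $\mathcal E$ denote the right side of (11), summed over transcripts of length $t-1$. These transcripts determine $H_t$. With $\Delta=L_t-L_{t-1}$, we thus have
$$h_t-h_{t-1}=\mathcal E\big[-1+\nu\operatorname{tr}\Delta+N_\Delta\otimes\mathbb 1+\mathbb 1\otimes L_t-\log(\mathbb 1+J_t/\nu)\big].$$
Put $R_\mu=(\mu+\Lambda_{t-1})^{-1}$ and $\Delta_0=\int_\nu^\infty R_\mu\rho_tR_\mu\,d\mu$. The resolvent identity gives $\|\Delta\|\le1/\nu$ and shows that $\Delta-\Delta_0$ has trace norm at most $\nu^{-2}$. Also $\operatorname{tr}[(\nu+\Lambda_{t-1})\Delta_0]=1$. Up to $O(1/\nu)$, the first three terms therefore contribute
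$$\mathcal E\big[N_{\Delta_0}\otimes\mathbb 1-\operatorname{tr}[\Lambda_{t-1}\Delta_0]\big]=\int_\nu^\infty\mathcal E[R_\mu Y_tR_\mu]\,d\mu,$$
where $R_\mu$ acts on the last factor. On the other hand,
$$\log(\mathbb 1+J_t/\nu)-\mathbb 1\otimes L_{t-1}=\int_\nu^\infty\big(R_\mu Y_tR_\mu-R_\mu Y_t(\mu+J_t)^{-1}Y_tR_\mu\big)\,d\mu .$$
The terms linear in $Y_t$ cancel. Now $(\mu+J_t)^{-1}\preceq2/\mu$, and $R_\mu\rho_tR_\mu$ is a positive matrix of trace at most $\mu^{-2}$, determined by the transcript. By (12) and Lemma A.2,
$$h_t-h_{t-1}\lesssim\frac1\nu+\int_\nu^\infty\frac{T\lambda^2}{\mu^3}\,d\mu\lesssim\frac1\nu+\frac{T\lambda^2}{\nu^2}.$$
Since $h_0=0$, the relative entropy is $O(T/\nu+T^2\lambda^2/\nu^2)$. Pinsker's inequality, with the missing mass of $q$ assigned to aborting, completes the proof. ∎

### A.2 Proof of Lemma 4.1

Fix a transcript. Let $R$ be right multiplication by $\Lambda_T/d$ on $\mathbb C^{d\times d}$, and let $R'=\mathcal PR\mathcal P$. Both lie between $0$ and $\mathbb 1$, and (2) gives $\mathbb ER'\preceq2T/d^2$.

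Absorb the factor $e^{-\sum_tx_t}$ into the Gaussian measures. The covariances become $\mathcal C_0/d$ and $\mathcal C_{\mathcal P}/d$, where
$$\mathcal C_0=(\mathbb 1+R)^{-1},\qquad\mathcal C_{\mathcal P}=(\mathbb 1+\mathcal P)(\mathbb 1+R+R')^{-1}.$$
The total masses are $\det(\mathbb 1+R)^{-1}$ and $\det(\mathbb 1+R+R')^{-1/2}$. For the square root, note that left multiplication by a Pauli anticommuting with $\sigma_A$ exchanges the eigenspaces of $\mathcal P$ and commutes with $R$ and $R'$.

The second mass is at least the first, because
$$\det(\mathbb 1+R+R')\le\det(\mathbb 1+R)\det(\mathbb 1+R')=\det(\mathbb 1+R)^2 .$$
Wick's formula thus gives
$$\frac{q_{\mathcal P}(\ell)}{q_0(\ell)}\ge\frac{\operatorname{per}(\langle\Phi_s,\mathcal C_{\mathcal P}\Phi_t\rangle)_{s,t}}{\operatorname{per}(\langle\Phi_s,\mathcal C_0\Phi_t\rangle)_{s,t}}=\langle\psi|K^{\otimes T}|\psi\rangle .$$
Here $\psi$ is the normalized symmetrization of $\bigotimes_t\mathcal C_0^{1/2}\Phi_t$. The operator $K\succeq0$ is the compression of $\mathcal C_0^{-1/2}\mathcal C_{\mathcal P}\mathcal C_0^{-1/2}$ to $\mathcal W=\operatorname{span}\{\mathcal C_0^{1/2}\Phi_t\}$. Neither $\psi$ nor $\mathcal W$ depends on $\mathcal P$, and $\dim\mathcal W\le T$.

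Let $\Pi$ project onto $\mathcal W$. Then $K=\mathbb 1-X_0+X_1$, with self-adjoint operators
$$X_0=\Pi\big[\mathbb 1-(\mathbb 1+\mathcal C_0^{1/2}R'\mathcal C_0^{1/2})^{-1}\big]\Pi,\qquad X_1=\Pi\mathcal C_0^{-1/2}\mathcal P(\mathbb 1+R+R')^{-1}\mathcal C_0^{-1/2}\Pi .$$
We have $\mathbb EX_0^2\preceq\mathbb EX_0\preceq2T/d^2$. For a unit vector $u\in\mathcal W$, the resolvent identity gives
$$\|X_1u\|\le\|\Pi\mathcal C_0^{-1/2}\mathcal P\mathcal C_0^{1/2}u\|+\sqrt2\,\|R'\mathcal C_0^{1/2}u\| .$$
Expand the first term in an orthonormal basis of $\mathcal W$ and use (2). For the second, use $R'^2\preceq R'$. This shows $\mathbb EX_1^2\lesssim T/d^2$.

By Markov's inequality, the event $\|X_0\|_2+\|X_1\|_2\le1/2$ has probability $1-O(T^2/d^2)$. On this event, $X=X_1-X_0$ satisfies $\log K\succeq X-X^2$. If $\psi_1$ is the one-body marginal of $\psi$, Jensen's inequality gives
$$\langle\psi|K^{\otimes T}|\psi\rangle\ge e^{T\operatorname{tr}[\psi_1\log K]}\ge1+T\operatorname{tr}[\psi_1(X-X^2)] .$$
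Flipping the sign of $\mathcal P$ preserves the event and negates $X_1$, so the term linear in $X_1$ averages to zero. The other terms cost $O(T^2/d^2)$. Outside the event, the ratio is nonnegative. ∎

### A.3 Proof of Lemma 4.2

**Stopping and interpolation.** Fix $\mathcal P$ and write $\rho_t'=\sigma_B\rho_t\sigma_B$. Stop the damped experiment before query $t$ if
$$\sum_{s\le t}\operatorname{tr}[\rho_s'\Lambda_{s-1}]>\frac{100T^2}d\quad\text{or}\quad\sum_{s\le t}\sum_y\frac{\langle\Phi_y,\mathcal P\Phi_y\rangle^2}{\|\Phi_y\|_2^2}>\frac{100T}d,\tag{13}$$
where $y$ ranges over the outcomes of query $s$. By (2), $\sum_y\|\Phi_y\|_2^2=d$ and Markov's inequality, each transcript is stopped for at most a $0.03$ fraction of the choices of $\mathcal P$.

For $a\in[0,1]$, let $q^a$ correspond to a Gaussian $G$ with covariance $(\mathbb 1+a\mathcal P)/m$. Thus $q^0=q_0$ and $q^1=q_{\mathcal P}$. It suffices to prove, for $\tau=1-a>0$,
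$$\sum_{\ell\text{ not stopped}}|\partial_aq^a(\ell)|\lesssim\tau^{-1/2}\big(\sqrt{nT/m}+\sqrt T/d\big),\tag{14}$$
since the right side is integrable in $a$.

Let $f_t(G)$ be the probability of the $t$-th outcome given $G$. It equals $\|w_y\|^2e^{1-x}$ for an ordinary outcome $y$ and $b(x)=1-xe^{1-x}$ for aborting, where $x=x_t(G)$. In this subsection, set $Z_t=\bar\partial\log f_t$ and $S_t=\sum_{s\le t}Z_s$, with $Z_t=0$ after the run has ended. For an ordinary outcome,
$$Z_t=\xi_y-G\rho_t,\qquad\xi_y=\big(w_{y,j}\Phi_y/\|w_y\|^2\big)_{j=1}^r,$$
and for aborting $Z_t=b'(x)G\rho_t/b(x)$.

Let $\mathbb E_t$ condition on $G$ and the past. The function $xb'(x)^2/b(x)$ is bounded and $\|G\rho_t^{1/2}\|_2^2=x$. Hence (3) implies
$$\mathbb E_tZ_t=0,\quad\mathbb E_t|\langle Z_t,H\rangle|^2\lesssim\operatorname{tr}[\rho_tH^\dagger H],\quad\mathbb E_tZ_tZ_t^\dagger\lesssim\mathbb 1,\quad\mathbb E_tZ_t^\dagger Z_t\lesssim d\rho_t .\tag{15}$$

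With $\mathcal L=\sum_{i,j}\mathcal P_{ij}\partial_i\bar\partial_j$, Gaussian integration by parts gives $\partial_aq^a(\ell)=m^{-1}\mathbb E\,\mathcal L\prod_tf_t$. The left side of (14) is therefore at most
$$\frac1m\,\mathbb E\Big[\mathbf 1\{\text{run completes}\}\,\Big|2\operatorname{Re}\sum_t\langle Z_t,\mathcal PS_{t-1}\rangle+\sum_t\frac{\mathcal Lf_t}{f_t}\Big|\Big].\tag{16}$$

**Small amplitudes.** Condition on $t-1$ ordinary outcomes, but not on $G$. The law of $G$ is a Gaussian weighted by $\|\bigotimes_{s<t}w_s(G)\|^2$. That Gaussian has independent, identically distributed components $G_j$, with covariance at least $(m/\tau+T)^{-1}\ge\tau/(2m)$. Under it, $w_y$ has covariance $v\mathbb 1_r$ for some $v$ with $rv\ge\tau\|\Phi_y\|_2^2/(2d)$.

Integrating out the part of $G$ independent of $w_y$ leaves a weight $\|f(w_y)\|^2$, where $f$ is a Hilbert-space-valued holomorphic polynomial. Cauchy–Schwarz on its monomial expansion gives $\|f(w)\|^2\le e^{\|w\|^2/v}\mathbb E\|f\|^2$, with the expectation under the Gaussian. So the conditional density of $w_y$ is at most $(\pi v)^{-r}$. Comparing with the volume of a ball, and using $r\ge2$, we get
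$$\Pr\big[\|w_y\|^2\le srv\mid\text{past}\big]\le(es)^r,\qquad\mathbb E\big[\|w_y\|^{-2}\mid\text{past}\big]\lesssim\frac d{\tau\|\Phi_y\|_2^2}.\tag{17}$$

**The second sum in (16).** Since $\operatorname{tr}\sigma_A=0$, (3) gives $\mathcal Lx=r\sum_y\langle\Phi_y,\mathcal P\Phi_y\rangle=0$. For an ordinary outcome,
$$\frac{\mathcal Lf_t}{f_t}=\frac{r\langle\Phi_y,\mathcal P\Phi_y\rangle}{\|w_y\|^2}-2\operatorname{Re}\langle\xi_y,\mathcal P(G\rho_t)\rangle+\langle G\rho_t,\mathcal P(G\rho_t)\rangle .$$
By (3) and Cauchy–Schwarz, the last two terms have conditional absolute mean at most $e^{1-x}(2x+x^2)=O(1)$.

The first term, set to zero upon aborting, is a martingale difference. By (13) and (17), its sum has second moment $O(r^2T/\tau)$. The second sum thus contributes $O(T/m+\sqrt{T/\tau}/d)$ to (16).

**The first sum in (16).** This is a martingale. By (15), its second moment is at most a constant times
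$$\mathbb E\sum_t\operatorname{tr}[\rho_t'S_{t-1}^\dagger S_{t-1}],\tag{18}$$
summed over the queries actually made.

Call an increment *exceptional* if the run aborts or $\|Z_t\|_2^2>50d/\tau$. Exceptional increments have second moment $O(1)$ per query. For aborting, and for $\|\xi_y\|_2^2\le x$, this follows from the boundedness of $xb'^2/b$ and $x^2e^{1-x}$. In the remaining case, $\|Z_t\|_2\le2\|\xi_y\|_2$ forces $\|w_y\|^2\le rv/(2e)$. By (17), this case contributes at most $4ed\,2^{-r}=O(1)$, because $r\ge n$.

Center the non-exceptional and exceptional parts separately, and write $S_t=S_t'+S_t''$ accordingly. Then $\mathbb E\|S_t''\|_2^2\lesssim T$, so $S''$ contributes $O(T^2)$ to (18).

For $S'$ we use the following fact from [Tro11, Sections 2–3]. Let $Y_t$ be a self-adjoint matrix martingale with $Y_0=0$, increments of norm at most $1/\theta$, and predictable quadratic variation $\Sigma_t$. Then $\operatorname{tr}\exp(\theta Y_t-\theta^2\Sigma_t)$ is a supermartingale. Take
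$$Y_t=\begin{pmatrix}0&S_t'\\S_t'^\dagger&0\end{pmatrix},\qquad\theta^{-2}=\frac Tn+\frac{200d}\tau .$$
By (15), $\Sigma_t\preceq C\operatorname{diag}(T\mathbb 1,d\Lambda_t)$ for a constant $C$.

Let $U=1+\max_t\lambda_{\max}(\theta Y_t-\theta^2\Sigma_t)$. The maximal inequality gives $\Pr[U>1+u]\le(m+d)e^{-u}$, so $\mathbb EU^2\lesssim n^2$. Taking a Schur complement in $\theta Y_t\preceq U+C\theta^2\operatorname{diag}(T\mathbb 1,d\Lambda_t)$ yields
$$S_t'^\dagger S_t'\lesssim(U+n)\Big(U\Big(\frac Tn+\frac d\tau\Big)\mathbb 1+d\Lambda_t\Big).$$
Together with (13), this bounds (18) by $O(nT^2+n^2Td/\tau)$. The first sum in (16) therefore contributes
$$O\Big(\frac{\sqrt n\,T}m+\frac{n\sqrt{Td/\tau}}m\Big)=O\Big(\sqrt{\frac{nT}{m\tau}}\Big),$$
where we used $T\le m$ and $r\ge n$. This proves (14) and the lemma. ∎
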